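# The Kaplan–Meier Risk without Truncation: When Do the Weights Add Up to One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With right-censored data, a risk is commonly estimated by weighting each uncensored observation by the inverse of a kernel Kaplan–Meier estimate of the conditional survival function of the censoring time. Guarantees for this *Kaplan–Meier risk*, such as those of Ausset, Clémençon and Portier (2019), concern a region where the survival functions and the covariate density are bounded below. In practice no such restriction is made. We ask whether the untruncated weights even have average one in the limit. They need not. With Gaussian or compactly supported kernels their average can diverge along a subsequence, in a smooth identifiable model with bounded durations, and least squares then fails over the class of constants. We give three separate conditions that restore the uniform law of large numbers and show that each is sharp. The first is that $nh^{d+s}$ be bounded, where $h$ is the bandwidth and $s$ the smoothness. The second is that the kernel decay at an at most exponential rate. The third is that the true weights have an exponential moment of order strictly greater than one.

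## 1. Introduction

A duration $Y$ is to be predicted from a vector $X\in\mathbb R^d$ with small risk $R(f)=\mathbb E(Y-f(X))^2$. Because of a censoring time $C$, the data are independent copies $O_1,\dots,O_n$ of $O=(X,\tilde Y,\delta)$, where $\tilde Y=Y\wedge C$ and $\delta=\mathbb I\{Y\le C\}$. Ausset, Clémençon and Portier (2019), hereafter ACP, study the minimization of

$$\widetilde R_n(f)=\frac1n\sum_{i=1}^nW_i\,(\tilde Y_i-f(X_i))^2,\qquad W_i=\frac{\delta_i}{\hat S_{C,n}(\tilde Y_i-\mid X_i)},$$

where $\hat S_{C,n}$ is the kernel Kaplan–Meier estimator of Beran (1981). Their bounds concern the part of the risk carried by a region where the covariate density and both conditional survival functions exceed a fixed level. Their experiments use the whole sum.

Without covariates, truncation is unnecessary. The numbers $W_i/n$ are then the jumps of a single Kaplan–Meier curve and add up to at most one (Satten and Datta, 2001), and the law of large numbers holds for every integrable loss (Stute and Wang, 1993). With a moving window, each weight is read off a different curve. Nothing then forces $\overline W_n=n^{-1}\sum_iW_i$ to stay near one.

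We determine when it does. Under the smoothness assumption of ACP, the losses for which the uniform law of large numbers is guaranteed are exactly the following.

| | Laplace or logistic kernel | Gaussian, Epanechnikov or box kernel |
|---|---|---|
| $nh^{d+2}$ bounded | all integrable losses | all integrable losses |
| $nh^{d+2}$ unbounded | bounded losses, but not all integrable ones | not even the constant loss |

The order $h\asymp n^{-1/(d+2)}$, which ACP use in their experiments, is thus the largest that is safe for the usual kernels. The order $n^{-1/(d+4)}$, which is the standard choice for estimating the survival function itself, is not safe. Without smoothness, we find a sharp condition on the censoring instead. An exponential moment of order $\theta>1$ for the true weights suffices for every kernel, and order $\theta=1$ does not.

Section 2 sets out the framework and states a relative error bound for weighted Kaplan–Meier estimators that is valid on the whole support. Section 3 contains the positive results and Section 4 the counterexamples. Section 5 concludes, and the proofs are in the Appendix.

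## 2. Background - Preliminaries

We write $M$ and $c$ for positive constants that may change from line to line and never depend on $n$ or $h$.

### 2.1 The Statistical Framework

Let $S_Y(\cdot\mid x)$ and $S_C(\cdot\mid x)$ be the conditional survival functions, let $H(t\mid x)=\mathbb P(\tilde Y\ge t\mid X=x)$, and let $\mu$ be the law of $X$. The following is assumed throughout, and all our counterexamples satisfy it.

**Assumption 1.** The variables $Y$ and $C$ are positive and conditionally independent given $X$. The conditional law of $Y$ has no atoms, and $S_C(Y-\mid X)>0$ almost surely.

The last condition is the usual identifiability requirement. It ensures that the *true weight* $W^*=\delta/S_C(\tilde Y-\mid X)$ satisfies

$$\mathbb E[W^*\varphi(\tilde Y,X)]=\mathbb E\,\varphi(Y,X)\qquad\text{for all }\varphi\ge0.\tag{1}$$

**Kernels.** We take $K(u)=K_0(|u|)$, with $K_0\ge0$ nonincreasing, $K_0(0)=1$ and $0<\int(1+|u|^2)K(u)\,du<\infty$. With $K_{xz}=K((x-z)/h)$,

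$$\hat S_{C,n}(t\mid x)=\prod_{u\le t}\left(1-\frac{\sum_jK_{xX_j}\mathbb I\{\tilde Y_j=u,\ \delta_j=0\}}{\sum_jK_{xX_j}\mathbb I\{\tilde Y_j\ge u\}}\right).$$

The sums include observation $i$ when $W_i$ is computed, so $W_i$ is finite. Leave-one-out weights are discussed in Remark 6. In asymptotic statements $h=h_n$ is deterministic, $h\to0$ and $nh^d\to\infty$.

- The kernel is *heavy* if $K_0>0$ and $\sup_vK_0(v)/K_0(v+1)<\infty$.
- It is *light* if it has compact support, or if $K_0(v+\eta)/K_0(v)\to0$ as $v\to\infty$ for every $\eta>0$.

A log-concave kernel is always of one of these types, because the slope of $\log K_0$ is monotone.

**Smoothness.** For $0\le s\le2$, a law belongs to $\mathcal P_s$ if $X$ has a density $g$ and, for some $L$, all the functions $F(x)=g(x)\mathbb P(\tilde Y\in I,\delta=e\mid X=x)$, with $I$ an interval and $e\in\{0,1\}$, satisfy

$$F\le L,\qquad |F(x+v)+F(x-v)-2F(x)|\le L|v|^s.$$

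Assumption 2 of ACP implies membership in $\mathcal P_2$.

**Consistency.** Put $Z_n(\varphi)=n^{-1}\sum_iW_i\varphi(\tilde Y_i,X_i)-\mathbb E\varphi(Y,X)$, and define $Z_n^*$ in the same way from the true weights. The Kaplan–Meier risk is *consistent for integrable losses* if $\sup_{\varphi\in\Phi}|Z_n(\varphi)|\to0$ in probability for every separable VC-type class $\Phi$ whose envelope satisfies $\mathbb E\bar\varphi(Y,X)<\infty$. It is *consistent for bounded losses* if this holds whenever $\bar\varphi$ is bounded. For such a class of losses, the excess risk of the empirical minimizer then tends to zero. By (1) and the Glivenko–Cantelli theorem, $\sup_\Phi|Z_n^*|\to0$, and

$$\mathbb E\sup_\Phi|Z_n-Z_n^*|\le\mathbb E\big[\,|W_1-W_1^*|\,\bar\varphi(\tilde Y_1,X_1)\big].\tag{2}$$

**Related work.** Stute (1993) extends the untruncated strong law to covariates, and Kohler, Máthé and Pintér (2002) obtain universally consistent regression estimates. In both works the censoring weights do not depend on $X$.

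For kernel weights, the closest law of large numbers is due to Lopez (2011); see Theorem 3.1(i) of Lopez, Patilea and Van Keilegom (2013). It concerns a one-dimensional index with a smooth density bounded below, and losses that vanish beyond a truncation time. Dabrowska (1989) and Chen (2019) bound the error of Beran's estimator away from the right endpoint. Escobar-Bach and Van Keilegom (2019) reach the endpoint at a fixed $x$, under an extra assumption on the censoring law. We know of no earlier necessary condition for consistency of the untruncated risk.

Three earlier ideas are related to our proofs. The covering argument in Appendix A comes from the theory of universally consistent regression (Stone, 1977; Devroye and Krzyżak, 1989). Proposition 1 is a weighted moment analogue of the ratio bounds in probability of Gill (1980) and Zhou (1991). Finally, Bladt, Henzi, van den Heuvel and Ziegel (2026, Appendix B) use interleaved supports and geometric censoring to make one pooled Kaplan–Meier curve stall. Our counterexamples also interleave events and censorings, but their effect comes from the disagreement between the curves of overlapping windows.

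### 2.2 Preliminary Results

Let $(\xi_j,\tilde Y_j,\delta_j)$ be finitely many independent triples, with $\xi_j\in[0,1]$, $\tilde Y_j>0$ and $\mathbb P(\tilde Y_j=u,\delta_j=1)=0$ for all $u$. Set

$$N^e(I)=\sum_j\xi_j\mathbb I\{\tilde Y_j\in I,\ \delta_j=e\},\qquad \hat r(t)=(N^0+N^1)[t,\infty),$$

$$\hat w(t)=\prod_{u<t}\Big(1-\frac{N^0\{u\}}{1+\hat r(u)}\Big)^{-1}.$$

Given finite measures $\nu^0,\nu^1$ on $(0,\infty)$, with $\nu^1$ atomless, set

$$r(t)=(\nu^0+\nu^1)[t,\infty),\qquad\Lambda(t)=\int_0^t\frac{d\nu^1}{r},\qquad w(t)=\frac{r(0)}{r(t)}e^{-\Lambda(t)}.\tag{3}$$

Since $\Lambda(t)-\Lambda(u)\le\log(r(u)/r(t))$ for $u<t$, the function $w$ is nondecreasing, with $w\geq1$.

**Proposition 1.** *Suppose that $|\mathbb EN^e(I)-\nu^e(I)|\le b$ for all intervals $I$ and $e\in\{0,1\}$. There is a universal constant $M$ such that, whenever $r(t)>0$,*

$$\Big\|\frac{\hat w(t)}{w(t)}-1\Big\|_{L^2}\le\frac{M(1+b)^5}{\sqrt{1+r(t)}}.$$

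No lower bound on $r(t)$ is required. Conditionally on $O_1=(x,t,1)$, we have $W_1=\hat w(t)$ for the choice $\xi_j=K_{xX_j}$, $j\ge2$.

## 3. Consistency of the Untruncated Kaplan–Meier Risk

The first result is nonasymptotic and uses smoothness.

**Theorem 2.** *For every law in $\mathcal P_s$, every $n\ge2$ and every $h>0$, almost surely,*

$$\mathbb E\big[(W_1-W_1^*)^2\mid O_1\big]^{1/2}\le\frac{M(1+Lnh^{d+s})^5\,W_1^*}{\sqrt{1+nh^dg(X_1)H(\tilde Y_1\mid X_1)}},$$

*where $M$ depends on $K$ only. Consequently,*

$$\mathbb E\sup_\Phi|Z_n-Z_n^*|\le M(1+Lnh^{d+s})^5\ \mathbb E\left[\frac{\bar\varphi(Y,X)}{\sqrt{1+nh^dg(X)H(Y\mid X)}}\right].$$

*If $nh^{d+s}$ is bounded, the Kaplan–Meier risk is consistent for integrable losses.*

For a bounded VC-type class of predictors and the quadratic loss, the only moment needed is $\mathbb EY^2<\infty$, as in the absence of censoring.

The second result requires neither smoothness nor a density for $X$.

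**Theorem 3.** *Suppose that either*

*(a) $K$ is heavy, or*

*(b) $\mathbb E\exp(\theta W^*)<\infty$ for some $\theta>1$.*

*Then $\mathbb E|W_1-W_1^*|\to0$. In particular, $\overline W_n\to1$ in $L^1$ and the Kaplan–Meier risk is consistent for bounded losses.*

## 4. Divergence of the Weights

Let $\tilde f_n=\sum_iW_i\tilde Y_i/\sum_iW_i$ be the minimizer of $\widetilde R_n$ over the constants. We say that a law *creates mass* if $0\le Y\le1$, $\mathbb EY\ge0.9$ and, along some deterministic subsequence,

$$\overline W_n\to\infty\ \text{ in probability},\qquad\mathbb P(\tilde f_n\le0.1)\to1.$$

The excess risk of $\tilde f_n$ is then at least $0.64$ with probability tending to one along this subsequence. Normalizing the weights does not change $\tilde f_n$.

**Theorem 4.** *Fix $d\ge1$, the kernel, the bandwidth sequence and $s\in[0,2]$.*

*(i) If $K$ is light and $nh^{d+s}$ is unbounded, some law in $\mathcal P_s$ creates mass.*

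*(ii) If $K$ is supported in the unit ball and $K(u)\ge c(1-|u|)^a$ for $|u|<1$ and some $a\geq0$, then some law with $X$ uniform on $[0,1]^d$ and $\mathbb E\exp(W^*)<\infty$ creates mass.*

*(iii) For any $K$, if $nh^{d+s}$ is unbounded, there is a law in $\mathcal P_s$ with $\mathbb E\exp(Y^2)<\infty$ such that, along a subsequence, $\widetilde R_n(f)\to\infty$ in probability for every bounded $f$.*

*For $s=2$, the functions $F$ of the laws in (i) and (iii) have uniformly bounded derivatives up to order two.*

Part (ii) covers the box, triangular, Epanechnikov and biweight kernels. It shows that the constant $1$ in Theorem 3(b) is exact, and that consistency fails at the endpoint. The three theorems together give the following classification.

**Corollary 5.** *Let $K$ be heavy or light, for instance log-concave. The Kaplan–Meier risk is consistent*

1. *for bounded losses under every law if and only if $K$ is heavy;*
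2. *for bounded losses under every law in $\mathcal P_s$ if and only if $K$ is heavy or $nh^{d+s}$ is bounded;*
3. *for integrable losses under every law in $\mathcal P_s$ if and only if $nh^{d+s}$ is bounded.*

**The mechanism.** Informally, a thin layer of the covariate space whose observations are nearly the last at risk in their own window inherits a fixed share of the mass of that window. If all layers used the same window, their events would exhaust the common Kaplan–Meier curve after a few layers.

With moving windows, one can place censored observations where layer $j$ cannot see them but all later layers can, and let them leave the risk set just after the events of layer $j$. They act as a screen: to the later layers, the events of layer $j$ appear to have negligible hazard. Arbitrarily many layers then claim the same mass. A heavy kernel cannot distinguish neighbouring layers sharply enough for a screen to exist.

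**Remark 6 (variants).** Suppose that there are no ties. Every factor of $\hat S_{C,n}(\tilde Y_i-\mid X_i)$ is then at least $1/2$. Deleting the last jump, as in Section 4 of ACP, therefore does not prevent divergence.

For the box kernel, a censoring time with $\ell$ neighbours at risk, including $i$, contributes the factor $\ell/(\ell-1)$ to $W_i$. It contributes $(\ell-1)/(\ell-2)$ to the leave-one-out weight, where we omit the infinite factor at $\ell=2$. Since $\prod_{\ell\ge3}(\ell-1)^2/(\ell(\ell-2))=2$, the ratio of the two weights lies in $[1/2,2]$. It tends to one in probability, because the number at risk at $\tilde Y_i$ diverges (Lemma 8). Theorems 3 and 4 and Corollary 5 thus hold for leave-one-out box weights.

For Gaussian and Laplace kernels it matters that observation $i$ is kept. Let $X$ be uniform on the cube, and let $Y,C$ be standard exponential, all independent. With probability bounded away from zero, the three largest observations $i,j,l$, in decreasing order, have labels $1,0,0$ and satisfy $|X_l-X_i|\le|X_j-X_i|-1/4$. The leave-one-out weight of $i$ then exceeds $K_{X_iX_l}/K_{X_iX_j}\ge e^{c/h}$, even with the last jump deleted.

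Finally, the average weight also diverges in part (ii) for $k_n$-nearest-neighbour weights with $k_n\to\infty$ and $k_n/n\to0$; see Appendix D.4.

## 5. Conclusion

Truncation of the Kaplan–Meier risk cannot be removed in general, even under the smoothness assumption used to analyse the truncated risk. It can be removed by undersmoothing or, for bounded losses, by using a kernel with exponential tails.

Our positive results are laws of large numbers in probability, and we have not proved almost sure versions. The counterexamples depend on the bandwidth sequence and involve very heavy censoring on a small set. The average weight diverges at most logarithmically (Lemma 7), so we make no claim about the size of the effect in typical data sets.

## Appendix A. Auxiliary Lemmas

Let $\nu_x^e(I)=\mathbb E[K_{xX}\mathbb I\{\tilde Y\in I,\delta=e\}]$. Denote the corresponding quantities (3) by $r_x(t)$, $\Lambda_x(t)$ and $w_h(t,x)$. Put $H_x=r_x/r_x(0)$, and define the *smoothed weight* $W^h=\delta\,w_h(\tilde Y,X)$. Proposition 1 with $b=0$ gives

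$$\mathbb E\big[(W_1-W_1^h)^2\mid O_1\big]^{1/2}\le\frac{M\,W_1^h}{\sqrt{1+(n-1)r_{X_1}(\tilde Y_1)}}.\tag{4}$$

Fix $\rho>0$ with $\kappa:=K_0(\rho)>0$, and partition $\mathbb R^d$ into a grid of cubes $Q$ of diameter $\rho h$. The quantity

$$\omega(D)=\sup_z\sum_Q\sup_{x\in Q}K_{xz}\,\mathbb I\{|x-z|\ge Dh\}$$

does not depend on $h$. Since $K_0$ is monotone and $K$ is integrable, $\omega(0)<\infty$ and $\omega(D)\to0$ as $D\to\infty$.

**Lemma 7.** *For every cube $Q$ and $v\ge0$,*

$$\mathbb P(X\in Q,\ r_X(\tilde Y)\le v)\le v/\kappa.\tag{5}$$

*Moreover, $\overline W_n\le\omega(0)(1+\log n)/\kappa$. If no censored observation exceeds $t$, then $n^{-1}\sum_iW_i\mathbb I\{\tilde Y_i>t\}\le\omega(0)/\kappa$.*

*Proof.* For $x\in Q$ we have $r_x(t)\ge\kappa\,\mathbb P(X\in Q,\tilde Y\ge t)$. Every finite measure $\nu$ satisfies $\nu\{t:\nu[t,\infty)\le v\}\le v$, and (5) follows.

Put $n_Q=\sup_{x\in Q}\sum_jK_{xX_j}$, so that $\sum_Qn_Q\le n\omega(0)$. The estimator $\hat S_{C,n}$ dominates the weighted fraction of observations still at risk. Hence the $\ell$-th largest observation in $Q$ has weight at most $n_Q/(\kappa\ell)$, which gives the second claim. If no censoring occurs after $t$ and exactly $\ell$ observations in $Q$ exceed $t$, each of them has weight at most $n_Q/(\kappa\ell)$. This gives the third. ∎

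**Lemma 8.** *Every sequence $h\to0$ has a subsequence along which, for $\mu$-almost every $x$,*

$$H_x(t)\to H(t\mid x),\qquad e^{-\Lambda_x(t)}\to S_Y(t\mid x)$$

*at all continuity points $t$ of $H(\cdot\mid x)$ with $H(t\mid x)>0$. Consequently $W^h\to W^*$ in probability. Also, $nr_X(\tilde Y)\to\infty$ in probability.*

*Proof.* Since $r_x(0)\ge\kappa\mu(Q)$ on $Q$,

$$\sup_z\int\frac{K_{xz}}{r_x(0)}\,\mathbb I\{|x-z|\ge Dh\}\,\mu(dx)\le\frac{\omega(D)}\kappa.$$

Taking $D=0$ shows that the operators $f\mapsto\int K_{xz}f(z)\mu(dz)/r_x(0)$ are uniformly bounded on $L^1(\mu)$. Taking $D$ large shows that they converge to the identity on bounded uniformly continuous functions, and hence on $L^1(\mu)$.

Along a subsequence, therefore, $\nu^e_x[t,\infty)/r_x(0)\to\mathbb P(\tilde Y\ge t,\delta=e\mid X=x)$ for almost every $x$, both labels $e$ and all rational $t\geq0$. Monotonicity gives the convergence of $H_x$ at continuity points. For $e=1$ the limit measure $G_x$ is atomless, so the convergence is uniform in $t$. Now write

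$$\Lambda_x(t)=\int_0^t\frac{d\big(\nu_x^1/r_x(0)-G_x\big)}{H_x}+\int_0^t\frac{dG_x}{H_x}.$$

On $[0,t]$ the function $1/H_x$ is monotone and eventually bounded. The first integral tends to zero by integration by parts. The second tends to $-\log S_Y(t\mid x)$ by dominated convergence. Almost surely, $Y$ is a continuity point of $H(\cdot\mid X)$ at which it is positive. Thus $W^h\to W^*$ in probability.

For a bounded set $B$, (5) gives $\mathbb P(X\in B,\ nr_X(\tilde Y)\le y)\le M_By/(nh^d)\to0$. This proves the last assertion. ∎

**Lemma 9.** *Let $E\subset\{\delta=1\}$ be a set of values of $O$ on which $W^h\ge v$. The set, the number $v$ and the law may depend on $n$. If $n\mathbb P(E)\to\infty$ and $n\inf_Er_X(\tilde Y)\to\infty$, then with probability tending to one*

$$\frac1n\sum_iW_i\,\mathbb I\{O_i\in E\}\ge\frac{v\,\mathbb P(E)}4.$$

*Proof.* With probability tending to one, at least $3n\mathbb P(E)/4$ observations lie in $E$. By (4) and Chebyshev's inequality, the expected number of observations in $E$ with $W_i<v/2$ is $o(n\mathbb P(E))$. Markov's inequality concludes the proof. ∎

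## Appendix B. Proofs of Proposition 1 and Theorem 2

Almost surely no event time is tied with another observation. Telescoping the product over all observations then gives

$$\hat w(t)=\frac{1+\hat r(0)}{1+\hat r(t)}\,\hat S(t),\qquad\hat S(t)=\prod_{u<t}\Big(1-\frac{N^1\{u\}}{1+\hat r(u)}\Big).$$

Since $N^1\{u\}\le1$,

$$\int_{[0,t)}\frac{dN^1}{1+\hat r}\le-\log\hat S(t)\le\int_{[0,t)}\frac{dN^1}{\hat r}.\tag{6}$$

Let $\Delta(y)$ be the supremum of $\sum_e|N^e(I)-\nu^e(I)|$ over intervals $I\subset\{r\le y\}$, and set

$$\zeta(y_0)=\sup_{y\ge y_0}y^{-3/4}(1+\Delta(y)).$$

Note that $(\nu^0+\nu^1)\{r\le y\}\le y$ and $|\hat r(u)-r(u)|\le\Delta(r(u))$.

**Step 1: moments.** Let $y\ge1$ and $\Sigma=(N^0+N^1)\{r\le y\}$. This is a sum of independent $[0,1]$-valued variables, with mean at most $y+2b$. Hence $\|\Sigma\|_5\le M(1+y+b)$.

Symmetrize $N^e-\mathbb EN^e$. Given the data, the supremum over intervals is at most twice the maximal partial sum, in absolute value, of a Rademacher series whose squared coefficients add up to at most $\Sigma$. The inequalities of Doob and Khintchine yield

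$$\|\Delta(y)\|_{10}\le2b+M\|\Sigma\|_5^{1/2}\le M(1+b)\sqrt y.$$

As $\Delta$ is nondecreasing, summing over $y=2^jy_0$ gives

$$\|\zeta(y_0)\|_{10}\le M(1+b)\,y_0^{-1/4}\qquad(y_0\ge1).\tag{7}$$

**Step 2: large risk sets.** Suppose that $r(t)\ge y_0\ge1$ and that $\varepsilon:=\zeta y_0^{-1/4}\le1/2$, where $\zeta=\zeta(y_0)$. On $[0,t]$, both $\hat r$ and $1+\hat r$ are within $\zeta r^{3/4}\le\varepsilon r$ of $r$. Their reciprocals are thus within $2\zeta r^{-5/4}$ of $1/r$. By (6),

$$|\log\hat S(t)+\Lambda(t)|\le\Big|\int_{[0,t)}\frac{d(N^1-\nu^1)}r\Big|+2\zeta\int_{[0,t)}r^{-5/4}\,dN^1.$$

Substitute $r^{-p}=\int_0^\infty py^{-p-1}\mathbb I\{r\le y\}\,dy$. The interval $I_y=[0,t)\cap\{r\le y\}$ is empty for $y<y_0$. For $y\ge y_0$ it satisfies $|(N^1-\nu^1)(I_y)|\le\zeta y^{3/4}$ and $N^1(I_y)\le3y/2$. The two terms are therefore at most $4\varepsilon$ and $15\varepsilon$. We conclude that

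$$\Big|\log\frac{(1+\hat r(0))\hat S(t)}{r(0)e^{-\Lambda(t)}}\Big|\le21\varepsilon,\qquad\Big|\log\frac{\hat w(t)}{w(t)}\Big|\le23\varepsilon.\tag{8}$$

**Step 3: all times.** Put $y_1=(2\zeta(1))^4\ge16$, so that Step 2 applies with $y_0=y_1$. We claim that

$$\hat w(t)\le My_1\,w(t)\qquad\text{whenever }r(t)>0.\tag{9}$$

If $r(t)\ge y_1$, this follows from (8). If $r(0)<y_1$, then $\hat w(t)\le1+\hat r(0)\le y_1+1+\Delta(y_1)\le3y_1/2$, while $w(t)\ge1$.

In the remaining case, left continuity of $r$ shows that $t_0=\max\{u:r(u)\ge y_1\}$ exists. We have $t_0<t$ and $r(t_0+)\le y_1$. By (8) at $t_0$ and the monotonicity of $w$,

$$\hat w(t)\le(1+\hat r(0))\hat S(t_0)\le Mr(0)e^{-\Lambda(t_0)}=Mr(t_0+)\,w(t_0+)\le My_1w(t).$$

**Step 4: conclusion.** If $r(t)<1$, use (9) and (7). Otherwise take $y_0=r(t)$. Using (8) when $\varepsilon\le1/2$ and (9) when $\varepsilon>1/2$, we obtain

$$|\hat w(t)/w(t)-1|\le M\,\zeta(y_0)\,y_0^{-1/4}\,\zeta(1)^4.$$

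Hölder's inequality and (7) prove Proposition 1. ∎

**Proof of Theorem 2.** Both weights vanish when $\delta_1=0$. Condition on $O_1=(x,t,1)$ and apply Proposition 1 with

$$\nu^e(I)=(n-1)h^d\Big(\int K\Big)\,g(x)\,\mathbb P(\tilde Y\in I,\delta=e\mid X=x).$$

Then $w(t)=1/S_C(t-\mid x)$. Since $K$ is symmetric, the second-difference condition allows us to take $b=Lnh^{d+s}\int|u|^sK(u)\,du$. This proves the first inequality. The second follows from (1) and (2), and consistency follows by dominated convergence. ∎

## Appendix C. Proof of Theorem 3

We may work along a subsequence given by Lemma 8. It suffices to show that

$$\lim_{B\to\infty}\limsup_{h\to0}\mathbb E\big[W^h\,\mathbb I\{W^h>B\}\big]=0.\tag{10}$$

Indeed, (10) and Lemma 8 give $\mathbb E|W^h-W^*|\to0$. Together with (4), they also give $\mathbb E|W_1-W_1^h|\to0$.

### C.1 Heavy Kernels

For each $D$ there is $A=A_D\geq1$ such that $K_{xz}\le AK_{x'z}$ for all $z$ whenever $|x-x'|\le Dh$. For such $x$ and $x'$,

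$$\frac{e^{-\Lambda_x(t)}}{r_x(t)}\le A\,\frac{e^{-\Lambda_{x'}(t)/A^2}}{r_{x'}(t)},\qquad H_{x'}(t)\le A^2H_x(t).\tag{11}$$

Let $G$ be the law of $(\tilde Y,X)$ restricted to $\{\delta=1\}$. We have $w_h\le1/H_x$ and $r_x(0)=\int K_{xz}\,\mu(dz)$. The expectation in (10) is therefore at most

$$\int\mu(dz)\int K_{xz}\,\frac{e^{-\Lambda_x(t)}}{r_x(t)}\,\mathbb I\{H_x(t)<1/B\}\,G(dt,dx).$$

We split the inner integral according to whether $|x-z|\ge Dh$.

If $x'$ is the centre of a cube $Q$, then $G(dt,Q)\le\nu^1_{x'}(dt)/\kappa$. By (11),

$$\int_{x\in Q}\frac{e^{-\Lambda_x(t)}}{r_x(t)}\,G(dt,dx)\le\frac{A_\rho}\kappa\int e^{-\Lambda_{x'}/A_\rho^2}\,d\Lambda_{x'}\le\frac{A_\rho^3}\kappa.$$

The part $|x-z|\ge Dh$ thus contributes at most $A_\rho^3\,\omega(D)/\kappa$.

For the other part, apply (11) with $x'=z$ and use $\int_xK_{xz}G(dt,dx)=\nu_z^1(dt)$. This part is at most

$$J_{B,h}(z)=A\int e^{-\Lambda_z/A^2}\,\mathbb I\{H_z<A^2/B\}\,d\Lambda_z\le A^3.$$

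Let $t_0$ be a continuity point of $H(\cdot\mid z)$ with $H(t_0\mid z)>A^2/B$. By Lemma 8, the indicator eventually vanishes on $[0,t_0]$, and

$$\limsup_hJ_{B,h}(z)\le A^3S_Y(t_0\mid z)^{1/A^2}.$$

By Assumption 1, for almost every $z$ there are continuity points with $H(t_0\mid z)>0$ and $S_Y(t_0\mid z)$ arbitrarily small. Hence $\lim_B\limsup_hJ_{B,h}(z)=0$. Since $J_{B,h}$ is bounded, the same holds after integration in $z$. Letting $D\to\infty$ proves (10). ∎

### C.2 Exponential Moments

Choose $0<\varepsilon\le e^{-\theta}$ such that $a=(1-\varepsilon)\theta>1$. Put

$$m_Q=\varepsilon^{-1}\sup_{x\in Q}\mathbb E\big[K_{xX}e^{\theta W^*}\big].$$

Then $\sum_Qm_Q\le\varepsilon^{-1}\omega(0)\,\mathbb Ee^{\theta W^*}$, and $r_x(0)\le\varepsilon m_Q$ on $Q$.

Fix $x\in Q$ and $t$ with $r_x(t)>0$. For $v\ge0$ we have $W^*\le v\delta+e^{\theta(W^*-v)}$. By (1),

$$r_x(t)\le\mathbb E\big[K_{xX}\mathbb I\{Y\ge t\}\big]=\mathbb E\big[K_{xX}W^*\mathbb I\{\tilde Y\ge t\}\big]\le v\,\nu_x^1[t,\infty)+\varepsilon m_Qe^{-\theta v}.$$

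The choice $v=\theta^{-1}\log(m_Q/r_x(t))$ gives

$$\nu_x^1[t,\infty)\ge\frac{a\,r_x(t)}{\log(m_Q/r_x(t))}.\tag{12}$$

For $r_x(t)\le y<r_x(0)$, let $t_y=\inf\{u:r_x(u)\le y\}$. Left continuity gives $r_x(t_y)\ge y$. Applying (12) at $t_y$ and recalling that $\nu_x^1$ is atomless, we get

$$\nu_x^1\{u<t:r_x(u)\le y\}\ge\frac{ay}{\log(m_Q/y)}-r_x(t).$$

Integration against $y^{-2}\,dy$ over $[r_x(t),r_x(0))$ yields

$$\Lambda_x(t)\ge a\log\frac{\log(m_Q/r_x(t))}{\log(m_Q/r_x(0))}-1.$$

The function $\psi(v)=v\log^a(1/v)$ is increasing on $(0,\varepsilon]$. Let $V=r_X(\tilde Y)/m_Q$, where $Q$ is the cube containing $X$. The last display shows that

$$W^h\le e\,\psi(\varepsilon)/\psi(V).$$

By (5), $\mathbb P(V\le v)\le v\sum_Qm_Q/\kappa\le Mv$, uniformly in $h$. Since $a>1$, the decreasing function $1/\psi$ is integrable at zero. This proves (10). ∎

## Appendix D. Proof of Theorem 4

Write $\bar K=K/\int K$, and let $\langle q\rangle$ denote the mean of a periodic function $q$. Each counterexample consists of countably many regions, the $m$-th of which is adapted to a single sample size $n_m$.

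### D.1 Periodic Patterns in a Smooth Law

Fix disjoint closed balls $B_0,B_1,\dots$ in $[0,1]^d$. Take $C^\infty$ functions $g_m\ge0$ supported in $B_m$ and equal to a constant $\gamma_m>0$ on the concentric ball of half the radius. Scale them so that $\sum_m\|g_m\|_{C^2}<\infty$, $g=\sum_mg_m$ is a density, and $\int g_0\ge0.95$. Let $B_m'$ be the concentric ball of a quarter of the radius, and let $\pi_m=\int_{B_m'}g$. On $B_0$, let $Y$ be uniform on $[0.95,1]$ and let $C=2$.

A *pattern* consists of successive disjoint time intervals $I_0<I_1<\dots<I_p$, called slots, and of nonnegative $C^\infty$ functions $q_1,\dots,q_p$ that are periodic with respect to a common lattice. Each slot has a label $0$ or $1$, and $I_0$ has label $0$. We require a slot $l_*$ with label $1$, later than all slots with label $0$, for which $q_{l_*}$ is a positive constant.

To *plant* the pattern in $B_m$ at scale $h\le1$, fix $\varepsilon_m>0$ with $\varepsilon_m\sum_l\|q_l\|_{C^2}\le1/2$ and put $\alpha=\varepsilon_mh^s$. Given $X=x\in B_m$, let $\tilde Y$ fall in $I_l$ with probability $\alpha q_l(x/h)$ for $l\ge1$, and in $I_0$ otherwise. It is uniform within its slot, and $\delta$ is the label of the slot.

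The two cause-specific hazards define conditionally independent variables $Y$ and $C$ that generate this law (Tsiatis, 1975). The last slot with positive probability has label $1$. The cumulative hazard of $Y$ therefore diverges there, while that of $C$ stays finite. We put the remaining mass of $C$ after all slots, and Assumption 1 holds.

The Hölder norms of order $s$ of the functions $\alpha q_l(\cdot/h)$ have a sum that is bounded independently of the pattern and of $h$. Planting an arbitrary pattern at an arbitrary scale in each $B_m$, $m\geq1$, therefore gives a law in $\mathcal P_s$. For $s=2$, the derivatives up to order two are uniformly bounded.

For $1\le l\le l_*$, define

$$T_l=\sum_{i\ge l}\bar K*q_i,\qquad\Pi_l=\prod_{\substack{1\le i<l\\ I_i\text{ has label }1}}\frac{T_{i+1}}{T_i}.$$

**Lemma 10.** *Fix $m\geq1$ and a pattern, and plant it in $B_m$ at scale $h_n$. Let $I_l$ have label $1$ and $q_l\not\equiv0$, and put $l'=\min(l,l_*)$. Along any subsequence with $nh^{d+s}\to\infty$, with probability tending to one,*

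$$\frac1n\sum_iW_i\,\mathbb I\{X_i\in B_m,\ \tilde Y_i\in I_l\}\ge\frac{\pi_m}{10}\,\langle q_l\rangle\inf_{\{q_l>0\}}\frac{\Pi_{l'}}{T_{l'}}.$$

*The convergence is uniform over the conditional laws in the other balls.*

*Proof.* Let $x\in B_m'$, and measure $\nu_x^e$ in units of $\alpha\gamma_mh^d\int K$. Covariates outside the half-radius ball contribute at most

$$\frac{\|g\|_\infty}{\alpha\gamma_m}\int_{|u|>c_m/h}\bar K(u)\,du=\frac{o(h^2)}\alpha=o(1),$$

where $c_m$ is the radius of $B_m'$. The part of the periodic pattern lying outside that ball has mass $o(1)$ as well.

Thus $r_x(0)=(1+o(1))/\alpha$. Up to $o(1)$ in total variation, slot $i\geq1$ carries the uniform measure of mass $\bar K*q_i(x/h)$ with its label, and there are no other events. The at-risk function is bounded below until slot $l_*$ begins. At the left endpoint $t$ of $I_{l'}$, formula (3) therefore gives

$$\alpha\,w_h(t,x)=(1+o(1))\,\frac{\Pi_{l'}}{T_{l'}}(x/h),$$

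uniformly in $x\in B_m'$. By monotonicity of $w_h$, this is a lower bound throughout $I_l$.

Let $E$ be the event that $X\in B_m'$, $q_l(X/h)>0$, $\delta=1$ and $\tilde Y$ lies in the first half of $I_l$. Then $\mathbb P(E)\sim\alpha\pi_m\langle q_l\rangle/2$. The continuous periodic function $\bar K*q_l$ is positive on the closed support of $q_l$, and hence bounded below there. So $r_X(\tilde Y)\ge ch^{d+s}$ on $E$, with $c$ depending on $m$ and the pattern. Lemma 9 now applies. ∎

### D.2 Proof of Part (i)

The next lemma constructs the layers and their screens.

**Lemma 11.** *Let $K$ be light. There is $c>0$ such that, for every $\epsilon\in(0,1)$, there exist disjoint sets $U_1,\dots,U_J$ and $C^\infty$ functions $\sigma_1\ge\dots\ge\sigma_J\ge0$, periodic with respect to a common lattice, that satisfy*

$$\sum_j\langle\mathbb I_{U_j}\rangle\ge c,\qquad\bar K*\mathbb I_{U_j}\le\epsilon,$$

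$$\bar K*\sigma_j\le2^{-j}\epsilon\ \text{ on }U_j,\qquad\bar K*\sigma_j\ge2^{1-j}\ \text{ on }U_l\text{ for }l>j.$$

*Each $U_j$ is a periodic union of slabs or of spherical shells.*

*Proof.* Choose $A$ with $\int_{|u|>A}\bar K\le\epsilon/2$. Then choose $\eta\le1/16$ so small that a slab or spherical shell of thickness $\eta$ meets every ball of radius $A$ in volume at most $\epsilon/(2\|\bar K\|_\infty)$. In both constructions below, such a ball meets at most one of the periodic copies that make up $U_j$. This gives $\bar K*\mathbb I_{U_j}\le\epsilon$.

*Compact support.* By rescaling, assume that the support has radius $1$, and take $A=1$. We use the first coordinate $u_1$ modulo $4$. For $j\le J=\lfloor1/(8\eta)\rfloor$, let

$$U_j=\{u:\ u_1\in[4j\eta,(4j+1)\eta]\}.$$

Let $\beta_j\ge0$ be a nonzero smooth function of $u_1$ supported in $1+[(4j+2)\eta,(4j+3)\eta]$. Then $\bar K*\beta_j$ vanishes on $U_l$ for $l\le j$ and is bounded below on $U_l$ for $l>j$. Take $\sigma_j=A'\sum_{i\ge j}\beta_i$ with $A'$ large. The sets have total mean $J\eta/4\geq1/64$.

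*Unbounded support.* Choose $\ell\ge A+1$ so large that

$$K_0(v+\eta)\le\frac\epsilon4K_0(v)\quad(v\ge\ell/2),\qquad\sum_{z\in\mathbb Z^d\setminus\{0\}}K_0(10\ell|z|-3\ell)\le K_0(2\ell).$$

For large $\ell$, the second condition follows from the geometric decay in the first. For $j\le J=\lfloor\ell/(4\eta)\rfloor$, put $\rho_j=2\ell-4j\eta$ and

$$U_j=\{u:\ \rho_j\le\operatorname{dist}(u,10\ell\,\mathbb Z^d)\le\rho_j+\eta\}.$$

These sets fill a fraction of space that is bounded below in terms of $d$. Let $\beta$ be the $10\ell\,\mathbb Z^d$-periodization of a smooth probability density supported in the ball of radius $\eta$. On $U_j$,

$$K_0(\rho_j+2\eta)\le K*\beta\le2K_0(\rho_j-\eta).$$

Define $\sigma_j=2^{-j-1}\epsilon\,(\int K)\,\beta/K_0(\rho_j-\eta)$. These functions decrease with $j$ and satisfy the required upper bound on $U_j$. On $U_l$ with $l>j$,

$$\bar K*\sigma_j\ge2^{-j-1}\epsilon\,\frac{K_0(\rho_j-2\eta)}{K_0(\rho_j-\eta)}\ge2^{1-j}.\qquad∎$$

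Take smooth periodic functions $0\le\chi_j\le\mathbb I_{U_j}$ with $\langle\chi_j\rangle\ge\langle\mathbb I_{U_j}\rangle/2$, and put $a_j=2^{-j}\chi_j$. Consider the pattern with all slots in $(0,0.05]$ and with successive functions

$$a_1,\quad\sigma_1-\sigma_2,\quad a_2,\quad\sigma_2-\sigma_3,\quad\dots,\quad a_J,\quad\sigma_J,\quad2^{-J}\epsilon,$$

labelled $1,0,1,0,\dots,1,0,1$. For the slot of $a_j$, we have on $U_j$

$$T\le\sum_{i\ge j}2^{-i}\epsilon+2^{-j}\epsilon+2^{-J}\epsilon\le4\cdot2^{-j}\epsilon,$$

$$-\log\Pi\le\sum_{i<j}\frac{\bar K*a_i}{\bar K*\sigma_i}\le\frac12\sum_{i<j}\bar K*\mathbb I_{U_i}\le\frac12.$$

Summing Lemma 10 over these $J$ slots gives $\overline W_n\ge c\,\pi_m/\epsilon$ with probability tending to one, where $c$ depends only on $K$.

For each $m\ge1$, first choose $\epsilon$ so that this lower bound exceeds $m$. Then choose $n_m>n_{m-1}$, in a subsequence along which $nh^{d+s}\to\infty$, so large that the bound holds with probability at least $1-1/m$ whatever the other balls contain. Plant this pattern in $B_m$ at scale $h_{n_m}$. We obtain a single law in $\mathcal P_s$ under which $\overline W_{n_m}\to\infty$ in probability.

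For this law, $0\le Y\le1$ and $\mathbb EY\ge0.95^2>0.9$. No censored observation exceeds $0.05$, so Lemma 7 gives

$$\tilde f_n\le0.05+\frac{\omega(0)}{\kappa\overline W_n}.\tag{13}$$

The law therefore creates mass. ∎

### D.3 Proof of Part (iii)

Put $\tau_m=2m/\pi_m$ and $\eta_m=2^{-m}e^{-(\tau_m+1)^2}$. In $B_m$ use the slots $(0,1]$, $(1,2]$ and $(\tau_m,\tau_m+1]$, with labels $0,1,1$. Let $q_1=\eta_m$. Let $q_2$ be smooth and $\mathbb Z^d$-periodic, with mean $\eta_m$ and with support occupying a fraction at most $2\eta_m$ of space.

Since $\sup_u\sum_{z\in\mathbb Z^d}\bar K(u-z)<\infty$, we have $T_1\le M\eta_m$. Also $l_*=1$ and $\Pi_1=1$. By Lemma 10, the last slot receives weight at least $c\pi_m$, with $c$ depending only on $K$. Choose $n_m$ as before. For bounded $f$ and large $m$, with probability at least $1-1/m$,

$$\widetilde R_{n_m}(f)\ge c\,\pi_m(\tau_m-\|f\|_\infty)^2\to\infty.$$

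On $B_m$, the event $Y>2$ requires $q_2(X/h_{n_m})>0$. If $n_m$ is chosen large enough, this has probability at most $3\eta_m$. Hence $\mathbb Ee^{Y^2}\le e^4+3\sum_m2^{-m}<\infty$. ∎

### D.4 Proof of Part (ii)

The first marginal $K_1$ of $\bar K$ is bounded and supported in $[-1,1]$. After increasing $a$, it satisfies $K_1(v)\ge c(1-|v|)^a$ for $|v|<1$. Put $q=2a+2$. For $j_0\le j\le J$, define

$$U_j=-\frac1j+[0,e^{-j}],\qquad V_j=1-\frac1{j+1/2}+[0,j^qe^{-j}],\qquad p_j=\frac1{j-(q+2)\log j}.$$

Fix $j_0$ so large that these intervals are disjoint, the numbers $p_j\in(0,1)$ decrease, and the following hold:

- all points of $V_i$ are at distance more than $1$ from all points of $U_j$ if $j\le i$;
- they are at distance at most $1-c/i^2$ if $j>i$.

Below, $M$ and $c$ do not depend on $J$.

**The conditional law.** It depends only on $x_1/h$ modulo $4$. We use successive slots in $(0,0.05]$, and all times are uniform within their slots. Points outside all the intervals come first and are uncensored. The intervals then follow in the order $U_{j_0},V_{j_0},U_{j_0+1},V_{j_0+1},\dots$

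Each $U_j$ has one slot and is uncensored. Each $V_j$ is cut into $N$ equal pieces, and each piece has two successive slots of its own. On a piece, $C$ falls in the first slot with probability $1-p_j$ and equals $2$ otherwise, while $Y$ falls in the second slot.

Thus $W^*\le1/p_j$ on $V_j$, and $W^*=1$ elsewhere. The average of $\mathbb E[e^{W^*}\mid X]$ over a period is at most

$$e+\sum_jj^qe^{-j}e^{1/p_j}=e+\sum_jj^{-2}\le M.\tag{14}$$

**The smoothed weights.** Let $x_1/h\in U_j$, and suppose that $X$ is uniform and follows this conditional law throughout the window of $x$. Let $t$ be the beginning of the slot of $U_j$. The intervals $V_i$ with $i\ge j$ are outside the window, so $H_x(t)\le Me^{-j}$. Also, for every $i$, we have $H_x\ge ce^{-i}$ until the slot of $U_i$ begins.

There are three contributions to $\Lambda_x(t)$.

1. The initial slot contributes at most $j_0+M$.
2. The slot of $U_i$, $i<j$, has relative mass at most $Me^{-i}$. During this slot $V_i$ is still at risk, with relative mass at least $ci^{-2a}i^qe^{-i}$. The contribution is at most $Mi^{-2}$.
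3. A piece of $V_i$, $i<j$, contributes $\log(1+p_iz)$, where $z\le Me^J/N$ is the ratio of its mass to the mass at risk after it. Meanwhile $-\log H_x$ increases by $\log(1+z)$.

Choose $N$ so that $z\le1/J$. Since $\log(1+p_iz)\le p_i(1+z)\log(1+z)$, the interval $V_i$ contributes at most $(1+1/J)\,p_i\lambda_i$, where $\lambda_i$ is the increase of $-\log H_x$ over its slots. The lower bound on $H_x$ gives $\sum_{l\le i}\lambda_l\le i+M$. As the $p_i$ decrease, summation by parts yields

$$\sum_{i<j}p_i\lambda_i\le M+\sum_{i<j}p_i\le\log j+M.$$

Altogether $\Lambda_x(t)\le\log j+M$. Throughout the slot of $U_j$, therefore,

$$w_h(\cdot,x)\ge c\,e^j/j.\tag{15}$$

**A single law.** Let $X$ be uniform on $[0,1]^d$. Take disjoint intervals $B_m\subset[0,1]$, $m\geq1$, of total length $0.05$. On $\{x_1\in B_m\}$, use the above law with $J=J_m$ and $h=h_{n_m}\le|B_m|/4$. Elsewhere, let $Y$ be uniform on $[0.95,1]$ and let $C=2$. By (14), $\mathbb Ee^{W^*}<\infty$.

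For $j_0\le j<J$, let $E_j$ be the event that the first coordinate $x_1$ of $X$ lies in $B_m$, that $x_1/h\in U_j$ modulo $4$, and that $X$ is at distance at least $2h$ from the boundary of $B_m\times[0,1]^{d-1}$. For fixed $J$ and $h\to0$, we have $\mathbb P(E_j)\sim|B_m|e^{-j}/4$, and $r_X(\tilde Y)\ge ce^{-J}h^d$ on $E_j$. Lemma 9 and (15) give, with probability tending to one and whatever the other regions contain,

$$\overline W_n\ge c\,|B_m|\sum_{j_0\le j<J}\frac1j.$$

Choose $J_m$ so that this bound exceeds $m$, and then $n_m$ so that it holds with probability at least $1-1/m$. Inequality (13) completes the proof. ∎

**Nearest neighbours.** Suppose that $W_i$ is computed from observation $i$ and its $k_n$ nearest neighbours, with equal weights. Use the construction for the box kernel, with $h$ such that a ball of radius $h$ has volume $k_n/n$.

Condition on $O_i\in E_j$ and on the distance $h'$ to the $(k_n+1)$-th neighbour. The $k_n$ neighbours are then independent draws from the law conditioned on the ball of radius $h'$. Proposition 1 applies with $b=0$ and $w=w_{h'}(\cdot,X_i)$. We have $h'/h\to1$ in probability, and the fraction at risk is bounded below on $E_j$. Hence $w_{h'}/w_h\to1$ in probability, uniformly on $E_j$, and the proof of Lemma 9 is unchanged. Again $\overline W_{n_m}\to\infty$ in probability.
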